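# DEPENDENT NOISE AND THE TRAPS OF STOCHASTIC ALGORITHMS: A CRITERION AND TWO SHARP THRESHOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic algorithms with $C^1$ dynamics and monotone steps $c_n\sim gn^{-a}$, $0<a\le1$. The data are stationary and ergodic, and the partial sums of the noise field are $O(n^\alpha)$ in mean square, $0<\alpha<1$. We prove that convergence to a linearly unstable zero (a trap) is possible only if the past determines the unstable part of the sum of the next $n$ noise terms up to $o(n^\alpha)$. No martingale structure, mixing or density is assumed.

For $\alpha=1/2$ and a noise which excites an eigenvalue of real part $\lambda>0$, we find the rates of weak dependence that exclude traps. For the causal coefficients, $\gamma_r=O(r^{-1/2})$ suffices, and this cannot be relaxed by any factor tending to infinity. For the non-causal coefficients, with Lipschitz dynamics and steps $g/n$, the bound $\varepsilon_r=O(r^{-\kappa})$ excludes traps from every initial point if and only if $\kappa>1/2+g\lambda$.

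**AMS Subject Classification:** Primary 62L20; Secondary 60G10.

**Key words and phrases:** Stochastic approximation, traps, weak dependence, prediction, linear regression.

## 1. INTRODUCTION

Let $T$ be an invertible, ergodic, measure preserving transformation of a probability space. Let $\mathcal F_n=T^{-n}\mathcal F_0$ be an increasing filtration, and write $E_n=E(\cdot\mid\mathcal F_n)$. The data are $X_n=X_0\circ T^n$, where $X_0$ is $\mathcal F_0$-measurable with values in a Borel set $\mathbb X\subset\mathbb R^q$. Our object is the recursion in $\mathbb R^d$

$$Z_{n+1}=Z_n+c_n\big(H(Z_n,X_{n+1})+r_{n+1}\big),\qquad n\ge1,\tag{1}$$

where $H$ is measurable, $Z_1$ is $\mathcal F_1$-measurable and $(r_n)$ is a remainder. The mean field is $h(z)=EH(z,X_0)$.

Doukhan and Brandière [6] showed that weak dependence can replace the martingale property in the ODE method, which confines the limit points of (1) to chain recurrent sets of $dz/dt=h(z)$. That method does not distinguish a stable zero of $h$ from a *trap*, that is, a zero at which $Dh$ has an eigenvalue with positive real part. For a gradient algorithm, this is the difference between a minimum and a strict saddle. We ask which dependent noises keep the algorithm out of the traps.

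For martingale differences, traps are excluded by a one-step excitation condition: see Pemantle [12], Brandière and Duflo [3] and Benaïm [1]. Raimond and Tarrès [14] correct and extend the theorem of [3]. These results do not require stationarity. Markovian noise is usually reduced to this case by the Poisson equation (cf. [2]). Qiu, Ma, Milzarek and Zhang [13] need only pathwise conditions on the noise, but their initial point must have a density and be independent of the data. Here the initial point may be any fixed point, the data may be discrete, and the noise need not be close to a martingale.

Two notions of dependence are used in [6]. The first is that of Doukhan and Louhichi [7]. The data are *weakly dependent* with coefficients $\varepsilon_r\downarrow0$ if

$$\big|\mathrm{Cov}\big(f(X_{i_1},\dots,X_{i_u}),k(X_{j_1},\dots,X_{j_v})\big)\big|\le(u+v)(\mathrm{Lip}\,f+\mathrm{Lip}\,k)\,\varepsilon_r\tag{2}$$

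whenever $|f|,|k|\le1$ and $\max i_l+r\le\min j_l$. Lipschitz constants refer to the distance $\sum_l|x_l-x'_l|$. This notion is invariant under time reversal. Basic examples are the Bernoulli shifts $X_n=\Psi((\xi_{n+i})_{i\in\mathbb Z})$, with $\xi_n=\xi_0\circ T^n$ i.i.d., for which we put

$$\delta_r=\|X_0-E(X_0\mid\xi_{-r},\dots,\xi_r)\|_1 .$$

The second notion, from Dedecker and Doukhan [4], is causal. For the noise $\zeta_n=H(z^*,X_n)$ at a zero $z^*$ of $h$, its coefficients are $\gamma_r=\|E_0\zeta_r\|_1$.

The two notions serve the ODE method equally well. We shall see that they behave very differently at a trap. The causal threshold is $r^{-1/2}$, whatever the trap. The non-causal threshold depends on the trap, and a stronger repulsion demands a *faster* decay. There is even a noise which drives the algorithm into a trap with probability close to one, while the same noise read backwards never does.

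Section 2 contains a general criterion, which needs no dependence assumption. Sections 3 and 4 give the two thresholds. In Section 5 we apply the method to linear regression and correct the rate stated in [6]. All proofs are in Section 6.

## 2. UNPREDICTABLE NOISE

Fix a zero $z^*$ of $h$ and a closed ball $U$ centred at $z^*$. Put

$$|f|_U=|f(z^*)|+\sup_U|Df|,\qquad S_n=\zeta_1+\dots+\zeta_n,\qquad t_n=\sum_{k<n}c_k .$$

We use the following assumptions, in which $0<\alpha<1$.

**A1.** $(c_n)$ is positive and nonincreasing, and $c_n\sim gn^{-a}$ with $g>0$, $0<a\le1$.

**A2.** Each $H(\cdot,x)$ is $C^1$ on $U$, $|D_zH|\le L$ on $U\times\mathbb X$, and $\zeta_0\in L^2$.

**A3.** $\big\|\,|\sum_{k=1}^n(H(\cdot,X_k)-h)|_U\big\|_2=O(n^\alpha)$.

**A4.** $(r_n)$ is adapted, $\|r_n\|_2\to0$, and $\max_{l\le1/c_n}\|r_{n+1}+\dots+r_{n+l}\|_1=o(c_n^{-\alpha})$.

For additive noise, $H(z,x)=h(z)+x$, assumption A3 only says that $\|S_n\|_2=O(n^\alpha)$. If $H(z,x)$ is a finite sum $\sum_i\varphi_i(x)h_i(z)$ with $h_i$ of class $C^1$, it holds when each $\sum_{k\le n}\varphi_i(X_k)$ has variance $O(n^{2\alpha})$.

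Let $A=Dh(z^*)$. We call the real parts of its eigenvalues the *exponents*. Let $\pi_\lambda$ be the spectral projection for the eigenvalues with real part $\lambda$, and let $\pi_+=\sum_{\lambda>0}\pi_\lambda$.

We say that $z^*$ is *avoided* if, for some $\rho>0$,

$$P\big(\limsup_n|Z_n-z^*|<\rho\big)=0 .$$

If every point of a set is avoided, a countable covering shows that almost surely $(Z_n)$ converges to no point of this set. Continua of traps are therefore covered.

**THEOREM 2.1.** *Assume A1–A4. The zero $z^*$ is avoided if*

$$\limsup_{n\to\infty}\ n^{-\alpha}\,\big\|\pi_+(S_n-E_0S_n)\big\|_1>0.\tag{3}$$

Condition (3) is also necessary in the scalar model

$$Z_{n+1}=Z_n+c_n(\lambda Z_n+\zeta_{n+1}+r_{n+1}),\qquad\lambda>0,\tag{4}$$

in the following sense.

**PROPOSITION 2.2.** *Let $c_n=gn^{-a}$ with $1/2<a\le1$, let $\alpha=1/2$, and let $(S_n^2/n)$ be uniformly integrable. If (3) fails, there are an $\mathcal F_1$-measurable $Z_1$ and martingale differences $(r_n)$ satisfying A4 for which the solution of (4) tends to $0$ a.s.*

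Here are two cases where (3) is easy to check.

- *Strong mixing at any rate.* Suppose that $(X_n)$ is strongly mixing, $(\mathcal F_n)$ is its natural filtration and A3 holds. The covariance inequality for mixing sequences, applied to $S_n-S_r$ with $r$ large and fixed, gives $\|E_0S_n\|_1=o(n^\alpha)$. So (3) holds unless $n^{-\alpha}\pi_+S_n\to0$ in probability.

- *Long memory.* Take the additive noise $\zeta_n=\sum_{j\ge0}b_j\xi_{n-j}$, where the $\xi_n$ are real, i.i.d. and standardized, and generate the filtration. Suppose that $j^{3/2-\alpha}b_j\to b$, with $1/2<\alpha<1$ and $\pi_+b\ne0$. Then A3 holds. Lindeberg's theorem applied to $S_n-E_0S_n=\sum_{k=1}^n(b_0+\dots+b_{n-k})\xi_k$ gives (3).

## 3. γ-WEAKLY DEPENDENT NOISE

In this section and the next, $\alpha=1/2$. An exponent $\lambda$ is *excited* if $\pi_\lambda S_n/\sqrt n$ does not tend to $0$ in probability. When the central limit theorem holds, this means that the limit law of $\pi_\lambda S_n/\sqrt n$ is not concentrated at $0$.

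**THEOREM 3.1.** (i) *Assume A1–A4 with $\alpha=1/2$. If some positive exponent is excited and $\gamma_r=O(r^{-1/2})$, then $z^*$ is avoided.*

(ii) *Let $\lambda,g>0$ and let $\omega_r\to\infty$. There exist nonincreasing steps $c_n\sim g/n$, a deterministic $Z_1$, and a stationary ergodic sequence $(\zeta_n)$ of centred uncorrelated variables such that $\lambda$ is excited,*

$$\gamma_r=O(\omega_r\,r^{-1/2}),$$

*and the solution of (4) with $r_n=0$ tends to $0$ with positive probability.*

In (ii), A1–A4 hold and $\sum c_n\zeta_{n+1}$ converges a.s., so the ODE method applies. The steps are constructed together with the noise.

## 4. NON-CAUSAL WEAKLY DEPENDENT NOISE

The past of a non-causal sequence may determine its whole future, and then (3) fails. What matters now is whether the algorithm can compute the prediction. We add a regularity assumption.

**A5.** $Z_1$ is deterministic and $r_n=0$. The function $H$ is Lipschitz on $K\times\mathbb X$ for every compact $K$, and $D_zH(z,x)\to D_zH(z^*,x)$ as $z\to z^*$, uniformly in $x$.

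**THEOREM 4.1.** *Assume A1–A3 and A5, with $\alpha=1/2$ and $a>1/2$. Let $\lambda>0$ be an excited exponent. Then $z^*$ is avoided in each of the following cases:*

(i) *$a=1$, and (2) holds with $\varepsilon_r=O(r^{-\kappa})$ for some $\kappa>1/2+g\lambda$;*

(ii) *$a<1$, and (2) holds with $\varepsilon_r=O(\exp(-r^b))$ for some $b>(1-a)/a$;*

(iii) *$a<1$, and $(X_n)$ is a Bernoulli shift with $\delta_r=O(e^{-\nu t_r})$ for some $\nu>\lambda$.*

One may take for $\lambda$ the smallest positive excited exponent. Geometric decay of $\varepsilon_r$ is enough for every $a\in(1/2,1]$.

**THEOREM 4.2.** *Let $c_n=gn^{-a}$ with $1/2<a\le1$. Fix $\lambda>0$, $z_1\in\mathbb R$ and $p<1$. There is a bounded, centred moving average $(\zeta_n)$ of i.i.d. variables such that:*

(i) *$S_n/\sqrt n$ is bounded in $L^2$ and has a nondegenerate Gaussian limit;*

(ii) *$\varepsilon_r+\delta_r=O(\sqrt{c_r}\,e^{-\lambda t_r})$, which is $O(r^{-1/2-g\lambda})$ when $a=1$;*

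(iii) *the solution of (4) with $Z_1=z_1$ and $r_n=0$ tends to $0$ with probability at least $p$.*

*With the reversed noise $(\zeta_{-n})$, which has the same coefficients, $0$ is avoided from every initial point.*

Thus Theorem 4.1 becomes false for $\kappa=1/2+g\lambda$ in case (i), and for $\nu=\lambda$ in case (iii). When $a<1$, no polynomial rate is sufficient. We do not know whether case (ii) is sharp. Theorem 4.2 shows only that it fails for $b<1-a$.

## 5. LINEAR REGRESSION

For steps of order $1/n$, a weakly stable direction behaves like an unstable one at the scale of the noise. The proof of Theorem 2.1 then yields a lower bound for the rate of convergence.

**PROPOSITION 5.1.** *Assume A1–A4 with $a=1$. Let $\lambda$ be an exponent with $\alpha-1<g\lambda\le0$, and suppose that (3) holds with $\pi_\lambda$ in place of $\pi_+$. Then*

$$\limsup_n\frac{\log|Z_n-z^*|}{\log n}\ge g\lambda\quad\text{a.s.}$$

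Consider the algorithm of [6, Section 6],

$$Z_{n+1}=Z_n+\frac gn\,(y_{n+1}-x_{n+1}^TZ_n)\,x_{n+1},$$

with bounded data $X_n=(x_nx_n^T,y_nx_n)$. Suppose that $Ex_0x_0^T$ is invertible and that $\sum_r\|E_0X_r-EX_0\|_1<\infty$. The covariances are then summable, so A3 holds with $\alpha=1/2$. Moreover $\|E_0S_n\|_1=O(1)$. The exponents lie in $[-M,0)$, where $M=\sup|x_n|^2$.

If $g<1/(2M)$, Proposition 5.1 applies to every excited exponent. Hence $\sqrt n\,|Z_n-z^*|$ is a.s. unbounded, unless $S_n/\sqrt n\to0$ in probability. The bound $\sqrt n(Z_n-z^*)=O(1)$, stated for these $g$ in formula (27) of [6], is therefore incorrect. Its proof identifies $Z_n-z^*$ with a series in the future noise, and this is the kind of identity that we rule out. The a.s. convergence asserted there is not affected.

## 6. PROOFS

In the linear repulsive case, a trapped iterate equals a discounted sum of the future noise. This classical observation underlies [3]. We obtain an approximate version of it by comparing two trapped trajectories. Ergodicity carries the resulting prediction from the trapping event to the whole space, and a Laplace transform removes the discount.

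### 6.1. Preliminaries

In Sections 6.1–6.5, A1–A4 hold and $z^*=0$. Fix an exponent $\lambda$ and put $\pi=\pi_\lambda$. Fix $\lambda'<\lambda$ such that either $\lambda'=0$, or $a=1$ and $(\alpha-1)/g<\lambda'<0$. We assume that

$$\Gamma_\rho=\{\limsup|Z_n|<\rho,\ Z_n=O(e^{\lambda't_n})\}\ \text{ has positive probability for all }\rho>0.\tag{5}$$

For $\lambda'=0$, this says that $0$ is not avoided.

Take $\beta>0$ so small that $2\beta<\lambda-\lambda'$ and no other exponent lies in $[\lambda-2\beta,\lambda+2\beta]$. Let $\pi^<$ and $\pi^>$ be the projections for the smaller and the larger exponents. For $s\ge0$,

$$|e^{\pm sA}\pi|\le Ce^{\pm\lambda s+\beta s/2},\quad|e^{sA}\pi^<|\le Ce^{(\lambda-2\beta)s},\quad|e^{-sA}\pi^>|\le Ce^{-(\lambda+2\beta)s}.\tag{6}$$

Put $\sigma_n=c_n^{1-\alpha}$. Then

$$e^{-(\lambda-\beta)(t_m-t_n)}\sigma_m\le Ce^{-\beta(t_m-t_n)}\sigma_n,\qquad m\ge n.\tag{7}$$

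Indeed, it suffices that $e^{-\lambda'(t_m-t_n)}\sigma_m\le C\sigma_n$. This is clear if $\lambda'=0$. Otherwise, use $t_m-t_n\le g'\log(m/n)+C$ with $g'=(1-\alpha)/|\lambda'|>g$.

**Blocks.** Let $\tau>0$ be small. Constants $C$ do not depend on $\tau$. Constants $C'$ may depend on $\tau$ and on the event $G$ introduced below. Define

$$n_0=1,\qquad n_{j+1}=\min\{m:t_m\ge t_{n_j}+\tau\},$$

and put $I_j=[n_j,n_{j+1})$, $s_j=t_{n_j}$, $\tau_j=s_{j+1}-s_j$. By A1, for large $j$,

$$\tau\le\tau_j\le2\tau,\qquad c_{n_{j+1}}\ge(1-C\tau)c_{n_j},\qquad\#I_j\le C\tau/c_{n_j}.$$

Only such $j$ will be considered. For $n_j\le m\le n_{j+1}$, let

$$M_{j,m}=\sum_{k=n_j}^{m-1}c_k\big(H(\cdot,X_{k+1})-h\big),\qquad M_j=M_{j,n_{j+1}},\qquad N_j=M_j(0).$$

By Abel summation, $M_{j,m}$ is a combination of unweighted sums, with nonnegative coefficients of total mass at most $c_{n_j}$. Shifting an unweighted sum by $i$ changes it by two sums of length $|i|$. So A3 gives

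$$\big\||M_{j,m}|_U\big\|_2\le C\tau^\alpha\sigma_{n_j},\qquad\big\||M_{j,m}\circ T^i-M_{j,m}|_U\big\|_2\le Cc_{n_j}|i|^\alpha.\tag{8}$$

**The future noise.** Given a block index $J$, set

$$w_j=e^{\lambda(s_J-s_j)+\beta|s_J-s_j|}.$$

By (7),

$$\sum_{j\ge J+K}w_j\sigma_{n_j}\le C\tau^{-1}e^{-\beta\tau K}\sigma_{n_J},\qquad K\ge0.\tag{9}$$

Define

$$R_n=\sum_{m\ge n}c_me^{-(t_m-t_n)A}\pi\zeta_{m+1},\qquad\hat R_J=\sum_{j\ge J}e^{-(s_{j+1}-s_J)A}\pi N_j .$$

By Abel summation, a sum $\sum u_m\zeta_{m+1}$ over an interval of length $l$ has $L^2$ norm at most $Cl^\alpha(\max|u_m|+\sum|u_{m+1}-u_m|)$. With (9), this shows that both series converge in $L^2$.

Let $n\in I_J$. For the coefficients of $R_n-\hat R_J$, the last bracket is at most $Cc_{n_J}$ on $I_J$, and at most $C\tau w_jc_{n_j}$ on $I_j$ for $j>J$. Hence $\|R_n-\hat R_J\|_2\le C\tau^\alpha\sigma_{n_J}$. Using this first for one fixed $\tau$, and then for general $\tau$, we get

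$$\|R_n\|_2\le C\sigma_n,\qquad\|R_n/\sigma_n-\hat R_J/\sigma_{n_J}\|_2\le C\tau^\alpha\quad(n\in I_J).\tag{10}$$

Let $Y_J$ be any fixed coordinate of $\hat R_J/\sigma_{n_J}$. It is bounded in $L^2$, and (8) and (9) give

$$\|Y_J\circ T^i-Y_J\|_2\le C'(|i|c_{n_J})^\alpha.\tag{11}$$

The following lemma is a form of Eagleson's argument [8].

**LEMMA 6.1.** *If $(\psi_n)$ is uniformly integrable and $\|\psi_n\circ T-\psi_n\|_1\to0$, then $E(1_G\psi_n)-P(G)E\psi_n\to0$ for every event $G$.*

Proof. For fixed $K$, we have $E(1_G\psi_n)=E\big(\psi_nK^{-1}\sum_{k<K}1_G\circ T^k\big)+o(1)$. The average is bounded and tends to $P(G)$ in probability as $K\to\infty$. Uniform integrability concludes. ∎

### 6.2. Comparison of two trapped trajectories

Choose $\rho\le\tau$ such that the ball of radius $\rho$ lies in $U$ and $|Dh-A|\le\tau$ on it. By (5), there are $j_0$ and an event $G\subset\Gamma_\rho$ of positive probability on which $|Z_n|\le\rho$ for all $n\ge n_{j_0}$. We take $G$ in $\sigma(\bigcup\mathcal F_n)$. What follows holds for any such $G$, after removing a null set on which one of the series diverges.

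Let $j\ge j_0$ and $n_j\le m\le n_{j+1}$. Put $\bar r_m=\sum_{k=n_j}^{m-1}c_kr_{k+1}$. On $G$, summation by parts gives

$$Z_m=Z_{n_j}+\sum_{k=n_j}^{m-1}c_kh(Z_k)+\Xi_m,$$

$$\Xi_m=M_{j,m}(Z_m)-\sum_{k=n_j}^{m-1}\big(M_{j,k+1}(Z_{k+1})-M_{j,k+1}(Z_k)\big)+\bar r_m .$$

We have $|Z_m|\le\tau$ and $|Z_{k+1}-Z_k|\le c_k(L+|\zeta_{k+1}|+|r_{k+1}|)$. Therefore

$$|\Xi_{n_{j+1}}-N_j|+\sum_{k\in I_j}c_k|\Xi_k|+\tau|N_j|\le CV_j,$$

where $V_j=V_j^0+V_j^1$ and

$$V^0_j=\tau|M_j|_U+\sum_{k\in I_j}c_k|M_{j,k+1}|_U(1+|\zeta_{k+1}|),$$

$$V^1_j=|\bar r_{n_{j+1}}|+\sum_{k\in I_j}c_k\big(|\bar r_k|+|M_{j,k+1}|_U|r_{k+1}|\big).$$

By (8), A4 and Abel summation, $EV_j^0\le C\tau^{1+\alpha}\sigma_{n_j}$ and $EV_j^1=o(\sigma_{n_j})$.

The variables $V_j^0/\sigma_{n_j}$ are uniformly integrable, by the Cauchy–Schwarz inequality, (8) and the uniform integrability of $(|\zeta_k|^2)$. Using (8) and shifting the index $k$ by one, we also get $\|V_j^0\circ T-V_j^0\|_1=O(c_{n_j})=o(\sigma_{n_j})$. So Lemma 6.1 applies to them. Together with (9), it shows that $W_J=\sum_{j\ge J}w_jV_j$ satisfies

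$$\limsup_JE(1_GW_J)/\sigma_{n_J}\le C\tau^\alpha P(G).\tag{12}$$

The factor $P(G)$ is essential, because $G$ depends on $\tau$.

Now take two outcomes in $G$, and mark the values at the second by a prime. Put $\Delta_m=Z_m-Z'_m$ and $y_j=\Delta_{n_j}$. Then

$$\Delta_m=y_j+\sum_{k=n_j}^{m-1}c_kA_k\Delta_k+\Xi_m-\Xi'_m,\qquad|A_k|\le L,\quad|A_k-A|\le\tau .$$

The sum $\Sigma=\sum_{k\in I_j}c_k|\Delta_k-y_j|$ thus satisfies $\Sigma\le\tau_jL(\tau_j|y_j|+\Sigma)+C(V_j+V'_j)$. For small $\tau$, it follows that $\Sigma\le C\tau^2|y_j|+C(V_j+V_j')$. Taking $m=n_{j+1}$, we can write

$$y_{j+1}=e^{\tau_jA}y_j+b_j+e_j,\qquad|e_j|\le C\tau^2|y_j|,\tag{13}$$

with

$$|b_j-(N_j-N'_j)|\le C(V_j+V'_j).\tag{14}$$

The next lemma is a Lyapunov–Perron estimate whose weight changes slope at $J$.

**LEMMA 6.2.** *Let $j_0\le i\le J$. Suppose that $y_j=O(e^{\lambda's_j})$ and that (13) holds for $j\ge i$, with arbitrary vectors $b_j$. If $\tau$ is small enough, then*

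$$\Big|\sum_{j\ge J}e^{-(s_{j+1}-s_J)A}\pi b_j\Big|\le C\Big(w_i|y_i|+\sum_{i\le j<J}w_j|b_j|+\tau\sum_{j\ge J}w_j|b_j|\Big).$$

Proof. Put $f_j=b_j+e_j$. Both $f_j$ and $e_j$ are $O(e^{\lambda's_j})$, so all the series below converge. We have

$$y_j=e^{(s_j-s_i)A}y_i+\sum_{i\le l<j}e^{(s_j-s_{l+1})A}f_l,$$

$$(\pi+\pi^>)y_j=-\sum_{l\ge j}e^{(s_j-s_{l+1})A}(\pi+\pi^>)f_l .$$

Use the first formula for $\pi^<y_j$, and for $\pi y_j$ when $j\le J$. Use the second for $\pi^>y_j$, and for $\pi y_j$ when $j>J$. In both formulas for $\pi y_j$, the index $j$ then lies between $l$ and $J$.

By (6), in all four cases the matrix acting on $f_l$ has norm at most $C(w_l/w_j)e^{-\beta|s_j-s_l|/2}$. The same bound, with $l=i$, holds for the matrix acting on $y_i$. Summing over $j$ gives

$$\sum_{j\ge i}w_j|y_j|\le C\tau^{-1}\Big(w_i|y_i|+\sum_{l\ge i}w_l(|b_l|+|e_l|)\Big).$$

Since $|e_j|\le C\tau^2|y_j|$, for small $\tau$ this implies

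$$\sum_{j\ge i}w_j|e_j|\le C\tau\Big(w_i|y_i|+\sum_{j\ge i}w_j|b_j|\Big).$$

Finally, equating the two expressions for $\pi y_J$ gives

$$e^{(s_J-s_i)A}\pi y_i+\sum_{l\ge i}e^{(s_J-s_{l+1})A}\pi(b_l+e_l)=0 .$$

As $|e^{(s_J-s_{l+1})A}\pi|\le Cw_l$, the lemma follows. ∎

Use (14) for $j\ge J$, together with $\tau|N_j|\le V_j$. We obtain

$$|\hat R_J-\hat R'_J|\le C\Big(w_i|y_i|+\sum_{i\le j<J}w_j|b_j|\Big)+C(W_J+W'_J).\tag{15}$$

For $j<J$, any decomposition of the form (13) may be used here.

Suppose that, for all pairs of outcomes in $G$, the first term on the right of (15) is at most $\sigma_{n_J}\|\Theta_J-\Theta'_J\|_J$, for some random vector $\Theta_J$ and some norm $\|\cdot\|_J$. Following McShane [10], define

$$f_J(\theta)=\inf_{\omega\in G}\big\{Y_J(\omega)+CW_J(\omega)/\sigma_{n_J}+\|\theta-\Theta_J(\omega)\|_J\big\}.$$

By (15), $f_J$ is finite and $1$-Lipschitz, and $|Y_J-f_J(\Theta_J)|\le CW_J/\sigma_{n_J}$ on $G$. Hence, by (12),

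$$\limsup_JE\big(1_G|Y_J-f_J(\Theta_J)|\big)\le C\tau^\alpha P(G).\tag{16}$$

### 6.3. Removing the discount

**LEMMA 6.3.** *Let $Q$ be the identity $I$ or the operator $I-E_0$. If $\|Q(R_n\circ T^{-n})\|_1=o(\sigma_n)$, then $\|Q\pi S_N\|_1=o(N^\alpha)$.*

Proof. Let $\phi_N$ be real random variables with $|\phi_N|\le1$. Interpolate $S$ linearly and put

$$v_N(s)=N^{-\alpha}E(\phi_NQ\pi S_{Ns}).$$

Then $v_N(0)=0$ and $|v_N(s)-v_N(s')|\le C|s-s'|^\alpha$. Since $\phi_N$ may be the sign of any coordinate of $Q\pi S_N$, it suffices to show that every locally uniform subsequential limit $v$ vanishes.

Fix $p>0$ and choose $n=n(N)$ with $Nc_n\to p$. On the range of $\pi$, define

$$\Phi_N(s)=\frac{c_m}{c_n}e^{-(t_m-t_n)A},\qquad m=n+\lfloor Ns\rfloor .$$

As $c_nN^\alpha\sim p^\alpha\sigma_n$, the hypothesis gives

$$\int_0^\infty\Phi_N\,dv_N=\frac{E\big(\phi_NQ(R_n\circ T^{-n})\big)}{c_nN^\alpha}\to0 .$$

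For an integer $K$, the integral over $[K,\infty)$ comes from the term $e^{-(t_m-t_n)A}R_m$ with $m=n+NK$. By (6), (7) and (10), it is $O(e^{-\beta(t_m-t_n)})$. Its upper limit in $N$ thus tends to $0$ as $K\to\infty$.

On $[0,K]$, the functions $\Phi_N$ have uniformly bounded variation. By A1, they converge uniformly to $\Phi(ps)$, where

$$\Phi(s)=e^{-sA}\quad(a<1),\qquad\Phi(s)=(1+s/g)^{-I-gA}\quad(a=1).$$

In both cases $|\Phi(s)|+s|\Phi'(s)|=O(s^{-\alpha'})$ at infinity for some $\alpha'>\alpha$. Integrate by parts on $[0,K]$, let $N\to\infty$, and then let $K\to\infty$. This yields

$$\int_0^\infty\Phi'(ps)v(s)\,ds=0\qquad\text{for all }p>0.\tag{17}$$

Choose a complex basis of the range of $\pi$ in which $A$ is upper triangular. Let $u$ be the last coordinate of $v$, and let $\mu$ be the last diagonal entry, so that $\mathrm{Re}\,\mu=\lambda$. The Laplace transform $\hat u$ is analytic in the right half-plane.

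If $a<1$, then $\lambda>0$, and (17) says that $\hat u(p\mu)=0$ for all $p>0$. Hence $u=0$.

If $a=1$, put $z=2+g\mu$, so that $\mathrm{Re}\,z>1+\alpha$. Since $1+g\mu\neq0$, (17) gives, for all $x>0$,

$$0=\Gamma(z)\int_0^\infty(x+s)^{-z}u(s)\,ds=\int_0^\infty e^{-xy}\,y^{z-1}\hat u(y)\,dy .$$

The double integral converges absolutely. Uniqueness of the Laplace transform, used twice, gives $u=0$.

The same argument now applies to the preceding coordinate, and so on. ∎

### 6.4. Proofs of Theorem 2.1, Proposition 5.1 and Theorem 3.1 (i)

We show that (5) implies $\|\pi(S_N-E_0S_N)\|_1=o(N^\alpha)$.

Write $n=n_J$ and $Y=Y_J$. Taking $i=J$ in (15), we get (16) with $\Theta_J=Z_n$. Put $f=f_J(Z_n)$ and $p=E_n1_G$. Since $f$ is $\mathcal F_n$-measurable,

$$pY-E_n(1_GY)=p(Y-f)-E_n\big(1_G(Y-f)\big).$$

Hence $E(1_G|pY-E_n(1_GY)|)\le2E(1_G|Y-f|)$. By martingale convergence, $p\to1_G$ in $L^2$. Therefore

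$$E\big(1_G(1-p)|Y|\big)\to0,\qquad E\big(1_G|E_n(1_{G^c}Y)|\big)\le E\big(p1_{G^c}|Y|\big)\to0 .$$

It follows that $\psi_J=|Y-E_nY|$ satisfies

$$\limsup_JE(1_G\psi_J)\le C\tau^\alpha P(G).$$

We next check the assumptions of Lemma 6.1. By stationarity and (11), for each fixed $k$,

$$\|(E_{n+k+1}-E_{n+k})Y\|_2=\|(E_{n+1}-E_n)(Y\circ T^{-k})\|_2=\|(E_{n+1}-E_n)Y\|_2+o(1).$$

The squares of the left-hand sides have sum over $k$ at most $\|Y\|_2^2\le C$. Hence $\|(E_{n+1}-E_n)Y\|_2\to0$, and

$$\|\psi_J\circ T-\psi_J\|_2\le2\|Y\circ T-Y\|_2+\|(E_{n+1}-E_n)Y\|_2\to0 .$$

As $(\psi_J)$ is bounded in $L^2$, Lemma 6.1 gives $\limsup E\psi_J\le C\tau^\alpha$.

By (10), for all large $m$ each coordinate of $R_m/\sigma_m$ is therefore within $C\tau^\alpha$ in $L^1$ of an $\mathcal F_m$-measurable variable. Since $\tau$ is arbitrary, $\|R_m-E_mR_m\|_1=o(\sigma_m)$. Lemma 6.3 with $Q=I-E_0$ proves the claim.

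If $0$ is not avoided, apply the claim to each positive exponent, with $\lambda'=0$. This contradicts (3) and proves Theorem 2.1.

If the conclusion of Proposition 5.1 fails, then, since $t_n\sim g\log n$, (5) holds for some $\lambda'\in((\alpha-1)/g,\lambda)$. The claim again gives a contradiction.

Finally, suppose that $0$ is not avoided in Theorem 3.1 (i). Then (3) fails. For every fixed integer $K\ge1$,

$$\|\pi_+S_n\|_1=\|\pi_+(S_{(K+1)n}-S_{Kn})\|_1\le o(\sqrt n)+C\sum_{r=Kn+1}^{(K+1)n}\gamma_r\le o(\sqrt n)+C\sqrt{n/K}.$$

So no positive exponent is excited, a contradiction. ∎

### 6.5. Proof of Theorem 4.1

Assume (5) with $\lambda'=0$, and put $\nu_0=\lambda+\beta$. Take $\beta$ so small that $\kappa>1/2+g\nu_0$ in case (i), and $\nu>\nu_0$ in case (iii).

**A Lipschitz predictor.** Choose $\rho$ so that, in addition, $|D_zH(z,x)-D_zH(0,x)|\le\tau$ for $|z|\le\rho$. By (8),

$$\sum_jE|M_j|_U^2\le C\sum_j\tau c_{n_j}\le C\sum_kc_k^2<\infty .$$

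We may thus choose $j_0$ and $G\in\sigma(X_2,X_3,\dots)$ so that, on $G$, also $\sup_n|Z_n|\le C'$ and $|M_j|_U\le\tau^2$ for $j\ge j_0$.

For two outcomes in $G$ and $k\ge n_{j_0}$, we have $\Delta_{k+1}=(I+c_k\tilde A_k)\Delta_k+c_k\eta_k$, where

$$|\tilde A_k|\le L,\qquad|\tilde A_k-D_zH(0,X_{k+1})|\le\tau,\qquad|\eta_k|\le C|X_{k+1}-X'_{k+1}| .$$

The product of the matrices $I+c_k\tilde A_k$ over $I_j$ is

$$I+\tau_jA+DM_j(0)+O(\tau^2)=e^{\tau_jA}+O(\tau^2).$$

So (13) also holds with $|b_j|\le C\sum_{k\in I_j}c_k|X_{k+1}-X'_{k+1}|$. By A5, moreover, $|y_{j_0}|\le C'\sum_{k<n_{j_0}}c_k|X_{k+1}-X'_{k+1}|$.

Write $n=n_J$ and use these bounds in (15), with $i=j_0$. We obtain (16) with $\Theta_J=(X_2,\dots,X_n)$ and the norm $\sum_{k<n}\Lambda_k|x_{k+1}|$, where

$$\Lambda_k=C'c_n^{-1/2}c_ke^{\nu_0(t_n-t_k)},\qquad\sum_{k<n}\Lambda_k\le C'c_n^{-1/2}e^{\nu_0t_n}.$$

**Decorrelation.** Let $\chi$ be a Lipschitz function of finitely many of $X_2,X_3,\dots$, with values in $[0,1]$. Put $F=\chi\tanh f_J(\Theta_J)$. For large $J$, its Lipschitz constant in $X_{k+1}$ is at most $2\Lambda_k$. We claim that

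$$\mathrm{Cov}(F,\tanh Y_J)\to0.\tag{18}$$

Fix $\theta>0$ and an integer $K$, and put $\ell=\lfloor\theta/c_n\rfloor$. Let $Y^K$ be the part of $Y_J$ coming from the blocks $j<J+K$. By (8), (9), (11) and stationarity, for $0\le i\le3\ell$,

$$\big|\mathrm{Cov}(F,\tanh Y_J)-\mathrm{Cov}(F\circ T^{-i},\tanh Y^K)\big|\le C'(\sqrt\theta+e^{-\beta\tau K}).$$

It therefore suffices to show, for fixed $\theta$ and $K$, that some average over $i$ of the second covariance tends to $0$. Note that $\tanh Y^K$ is a function of $O(1/c_n)$ variables $X_k$ with $k>n$, and its Lipschitz constant is $O(\sqrt{c_n})$.

In cases (i) and (ii), use

$$\bar F=\ell^{-1}\sum_{i=\ell}^{2\ell-1}F\circ T^{-i}.$$

This is a function of $O(n)$ variables $X_k$ with $k\le n-\ell$. Averaging spreads out the sensitivity of $F$ to the early data: the Lipschitz constant of $\bar F$ is at most $2\ell^{-1}\sum\Lambda_k=O(\sqrt{c_n}\,e^{\nu_0t_n})$. By (2),

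$$\mathrm{Cov}(\bar F,\tanh Y^K)=O\big(n\sqrt{c_n}\,e^{\nu_0t_n}\varepsilon_\ell\big).$$

In case (i), this is at most $n^{1/2+g\nu_0-\kappa+o(1)}$. In case (ii), $t_n=O(n^{1-a})$, while $\ell^b$ is of order $n^{ab}$ and $ab>1-a$. In both cases the covariance tends to $0$.

In case (iii), put $X_k^{(r)}=E(X_k\mid\xi_{k-r},\dots,\xi_{k+r})$, and extend all Lipschitz functions from $\mathbb X$ to $\mathbb R^q$. Replace $X_{k+1}$ by $X_{k+1}^{(n-k+\ell)}$ in $F$, and $X_k$ by $X_k^{(\ell)}$ in $Y^K$. After these replacements, $F\circ T^{-3\ell}$ and $Y^K$ are independent. The steps are nonincreasing, so $t_n-t_k\le t_{n-k+\ell}$. The total error in $L^1$ is thus at most

$$2\sum_{k<n}\Lambda_k\delta_{n-k+\ell}+O(c_n^{-1/2}\delta_\ell)=O\Big(c_n^{-1/2}\sum_{r\ge\ell}e^{-(\nu-\nu_0)t_r}\Big).$$

This tends to $0$, because $t_r$ is of order $r^{1-a}$. So (18) holds in all cases.

**Conclusion.** Let $\chi$ approach $1_G$ in $L^1$. Then (16) and (18) give

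$$\limsup_J\big|\mathrm{Cov}(1_G\tanh Y_J,\tanh Y_J)\big|\le C\tau^\alpha P(G).$$

By (11) and Lemma 6.1, this covariance equals $P(G)\mathrm{Var}(\tanh Y_J)+o(1)$. Use (10) and let $\tau\to0$. For each coordinate $\bar R_n$ of $R_n/\sigma_n$, we find that $\mathrm{Var}(\tanh\bar R_n)\to0$.

Every limit law of $\bar R_n$ is therefore a point mass. These variables are centred and bounded in $L^2$, so $\|\bar R_n\|_1\to0$. Lemma 6.3 with $Q=I$ shows that $\lambda$ is not excited, a contradiction. ∎

### 6.6. Proofs of Theorem 4.2 and Proposition 2.2

For the model (4), put

$$\Pi_n=\prod_{k=1}^n(1+\lambda c_k),\qquad u_n=c_n/\Pi_n .$$

Then $\lambda\sum_{k>n}u_k=1/\Pi_n$, and

$$Z_{n+1}=\Pi_n\Big(Z_1+\sum_{k\le n}u_k(\zeta_{k+1}+r_{k+1})\Big).$$

Suppose that $\sum c_k(\zeta_{k+1}+r_{k+1})$ converges. Since $\Pi_n/\Pi_k$ decreases in $k$, Abel summation shows that

$$Z_1+\sum_{k\ge1}u_k(\zeta_{k+1}+r_{k+1})=0\quad\Longrightarrow\quad Z_n\to0.\tag{19}$$

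If $\|S_n\|_2=O(\sqrt n)$, then $E\max_{k\le n}S_k^2=O(n\log^2n)$ by the Rademacher–Menshov inequality in the form of [15]. Thus $S_n=o(n^{1/2+\epsilon})$ a.s. for every $\epsilon>0$, and $\sum c_k\zeta_{k+1}$ converges a.s. when $a>1/2$. So (19) may be used in all our examples.

When $c_n=gn^{-a}$, the ratio $u_{k+1}/u_k=(k/(k+1))^a/(1+\lambda c_{k+1})$ increases to $1$. In this case $(u_k)$ is decreasing and log-convex.

**Proof of Theorem 4.2.** Put $v_k=u_{k+1}/u_1$. Kaluza's theorem [9] states that, for a positive log-convex sequence with $v_0=1$,

$$\Big(\sum_{k\ge0}v_kz^k\Big)^{-1}=1-\sum_{k\ge1}f_kz^k\qquad\text{with }f_k\ge0 .$$

Since $v_n=\sum_{k=1}^nf_kv_{n-k}$, we have $f_n\le v_n$. Also $1-\sum f_k=1/\sum v_k>0$.

Take i.i.d. variables $\xi_n$ that are bounded, centred and nonconstant, with $P(\xi_0=-z_1/u_1)\ge p$. Define

$$\zeta_n=\xi_n-\sum_{k\ge1}f_k\xi_{n+k}.$$

The coefficients are summable with nonzero sum, which gives (i). Moreover $\sum_{k\ge1}u_k\zeta_{k+1}=u_1\xi_2$, so (19) gives (iii).

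For (ii), truncate at lag $r-1$ the variables in the first block of (2). This makes the two blocks independent, so we may take $\varepsilon_r=2\|\xi_0\|_2(\sum_{k\ge r}f_k^2)^{1/2}$. This quantity also bounds $\delta_r$. Finally, since $\sum c_k^2<\infty$,

$$\sum_{k\ge r}f_k^2\le Cu_r\sum_{k>r}u_k\le Cc_r\Pi_r^{-2}\le Cc_re^{-2\lambda t_r}.$$

The reversed noise is a causal moving average whose coefficients are summable with nonzero sum. For the filtration of its innovations, $(S_n-E_0S_n)/\sqrt n$ has a nondegenerate Gaussian limit. Theorem 2.1 applies to it. ∎

**Proof of Proposition 2.2.** Define

$$Z_n=-\Pi_{n-1}E_n\sum_{k\ge n}u_k\zeta_{k+1},\qquad r_{n+1}=-(E_{n+1}-E_n)\sum_{k\ge n}\frac{u_k}{u_n}\zeta_{k+1}.$$

These sequences satisfy (4), and the $r_n$ are martingale differences.

Put $p_k=\|(E_1-E_0)S_k\|_2$. By orthogonality and stationarity,

$$\sum_{k\le N}p_k^2=\|S_N-E_0S_N\|_2^2 .$$

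This is $o(N)$, by the failure of (3) and uniform integrability. So the Cesàro means of $(p_k)$ tend to $0$. Abel summation gives

$$\|r_{n+1}\|_2\le\sum_{k\ge1}q_{n,k}p_k,\qquad q_{n,k}=(u_{n+k-1}-u_{n+k})/u_n .$$

The weights $q_{n,k}$ have sum $1$, decrease in $k$, and tend to $0$ as $n\to\infty$. A second Abel summation shows that $\|r_n\|_2\to0$. Hence A4 holds and $\sum c_kr_{k+1}$ converges a.s.

Since $Z_n/\Pi_{n-1}\to0$ in $L^2$, the equality in (19) holds a.s. ∎

### 6.7. Proof of Theorem 3.1 (ii)

We construct a causal filter which annihilates all the shifts of $(u_k)$. The idea comes from the theory of non-cyclic vectors for the backward shift [5].

**The steps.** Choose integers $K_i\to\infty$ with $K_1=1$, $K_i\le K_{i+1}\le K_i+1$, and $K_i\le\inf_{r\ge2^i}\omega_r$ for large $i$. For $i\ge1$, divide $(2^{-i-1},2^{-i}]$ into $K_i$ equal cells. Let $x$ run over the right endpoints of all cells, and let $m_x$ be the length of the cell ending at $x$. With $\mu=g\lambda$, put

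$$p_n=\sum_xm_xx^{\mu-1}(1-x)^n,\qquad c_n=\frac{p_{n-1}-p_n}{\lambda p_n}.$$

As $m_x/x\to0$ when $x\to0$, dominated convergence for these Riemann sums gives

$$p_n\sim\Gamma(\mu)n^{-\mu},\qquad p_{n-1}-p_n\sim\Gamma(\mu+1)n^{-\mu-1}.$$

Hence $c_n\sim g/n$. The steps are nonincreasing because $p_n^2\le p_{n-1}p_{n+1}$. Moreover $\Pi_n=p_0/p_n$, so that

$$u_n=\frac1{\lambda p_0}\sum_xm_xx^\mu(1-x)^{n-1}.$$

**The filter.** Since $\sum_xx<\infty$, we can form the Blaschke product

$$B(z)=\prod_x\frac{1-x-z}{1-(1-x)z}=\sum_{j\ge0}B_jz^j .$$

It vanishes at each point $1-x$. Therefore

$$\sum_{j\ge0}B_ju_{j+k}=0,\qquad k\ge1.\tag{20}$$

We estimate its coefficients; for bounded $K_i$, compare Newman and Shapiro [11]. Let $|z|=1-2^{-i}$ and $y=|1-z|\ge2^{-i}$. We have $|1-(1-x)z|\ge(x+y)/3$ and $K_k\le K_i+(k-i)_+$. Thus

$$|B'(z)|\le C\sum_x\frac x{(x+y)^2}\le C\sum_k\frac{K_k2^{-k}}{(2^{-k}+y)^2}\le\frac{CK_i}y .$$

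Parseval's identity on this circle gives $\sum_jj^2B_j^2|z|^{2j-2}\le CK_i^22^i$. It follows that $\sum_{2^i\le j<2^{i+1}}B_j^2\le CK_i^22^{-i}$. Summing over dyadic blocks, we get

$$\sum_{j\ge r}B_j^2=O(\omega_r^2/r).\tag{21}$$

Let $(\xi_n)$ be any stationary ergodic martingale difference sequence with $1\le|\xi_n|\le2$. Use its natural filtration, and put $\zeta_n=\sum_{j\ge0}B_j\xi_{n-j}$.

Since $|B|=1$ a.e. on the unit circle, the filter is an isometry of $\ell^2$. So the $\zeta_n$ are uncorrelated and $ES_n^2=nE\xi_0^2\ge n$. Burkholder's inequality gives $\|S_n\|_4\le C\sqrt n$, and hence $\lambda$ is excited. By (21), $\gamma_r\le\|E_0\zeta_r\|_2=O(\omega_rr^{-1/2})$.

Expand $F=\sum_{k\ge1}u_k\zeta_{k+1}$ in the variables $\xi_i$. The coefficients form a nonzero element of $\ell^2$, and by (20) they vanish for $i\ge2$. So there are $\varkappa\ne0$, $i_0\le1$ and $(v_j)\in\ell^2$ with $v_0=1$, none depending on the law of $(\xi_n)$, such that

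$$F=\varkappa\sum_{j\ge0}v_j\xi_{i_0-j}.$$

**The innovations.** It remains to choose $(\xi_n)$ so that $F$ has an atom. First put $\xi_n=0$ for $n\le0$. For $n\ge1$, let $y_n=\sum_{j\ge1}v_j\xi_{n-j}$, and let $\xi_n$ take the two values

$$\lfloor y_n\rfloor-1-y_n\qquad\text{and}\qquad\lfloor y_n\rfloor+2-y_n$$

with conditional mean zero. Then $1\le|\xi_n|\le2$ and $\xi_n+y_n\in\mathbb Z$. Consequently, for all $k$,

$$E\,\mathrm{dist}\Big(\sum_{j\le k}v_j\xi_{n-j},\mathbb Z\Big)^2\le4\sum_{j>k}v_j^2 .$$

Take a weak limit point, on $[-2,2]^{\mathbb Z}$, of the Cesàro averages of the shifted laws. It is the law of a stationary martingale difference sequence which satisfies the same inequalities. Under this law, the following hold almost surely:

- $1\le|\xi_0|\le2$;
- $\mathrm{dist}(\sum_{j\le k}v_j\xi_{-j},\mathbb Z)\to0$ along a fixed, rapidly increasing sequence of integers $k$;
- the ergodic averages of $\xi_n\varphi(\xi_{n-1},\dots,\xi_{n-k})$ tend to $0$, for every $k$ and every monomial $\varphi$.

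These countably many properties hold almost surely under some ergodic component. By the third one, $(\xi_n)$ is a martingale difference sequence under this component too. By the second one, $F\in\varkappa\mathbb Z$ a.s.

Choose an atom $f$ of $F$ and start from $Z_1=-f$. By (19), $Z_n\to0$ with positive probability. ∎
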